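# SHARP CONDITIONS FOR THE CONVERGENCE OF NEWTON'S METHOD WITH BREGMAN FUNCTIONS IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton method of Ansary and Dutta, which minimizes several convex $C^2$ functions over the closed zone of a boundary coercive Bregman function. For strongly convex objectives we prove, with no further hypothesis, that the whole sequence converges to a Pareto minimizer and that the merit function is $o(1/k)$. For convex objectives with a bounded level set, we allow any bounded nonnegative shifts that make the Hessians uniformly positive definite. All limit points are then weak Pareto minimizers, and the merit function is $O(\log k/k)$. The whole sequence converges, with merit rate $O(1/k)$, if also the modulus of continuity $\omega$ of the Hessians satisfies $\int_0\omega(t)^2dt/t<\infty$ and the shifts stay within $\varepsilon_k$ of a positive constant, where $\sum\varepsilon_k^2/k<\infty$. Over the class of all such Bregman functions, both conditions are sharp for concave $\omega$ and nonincreasing $\varepsilon_k$.

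**Keywords.** Bregman functions; Convergence rate; Convex multiobjective optimization; Newton method; Variable metric.

## 1. Introduction

Descent methods for multiobjective optimization improve all objectives at each step, without fixing weights in advance. The Newton method of Fliege, Graña Drummond and Svaiter [10] does so by minimizing the largest of the quadratic models. Ansary and Dutta [1] recently added a Bregman distance to this subproblem, which keeps the iterates inside a convex feasible set. For objectives that are not strongly convex, they also shift each Hessian by a multiple of the identity.

Their main result [1, Theorem 3.5] says that limit points are Pareto minimizers in the strongly convex case, and they assert an analogue in the convex case. It assumes Lipschitz gradients (A1), bounded level sets (A2), and a condition (A3). If $h$ is the Bregman function and $d^k$ the direction at $x^k$, then (A3) requires $\nabla h(x^k+d^k)-\nabla h(x^k)$ to approach a normal vector to the feasible set along convergent subsequences. By (2.3) below, this essentially postulates the optimality condition at the limit. Convergence of the whole sequence and rates are not obtained in [1].

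For a fixed Bregman distance and one convex objective, convergence of the iterates is known for the proximal point method [4] and the proximal gradient method [2]. Chen, Tang and Yang [6] proved an $O(1/k)$ rate for a vector Bregman gradient method under relative smoothness. Chen, Fan and So [5] treat separable kernels and subanalytic objectives without convexity. The usual extensions to inexact steps or changing metrics require summable errors [9] or summable increases of the metric [7, 13]. Second order rates are available for other Newton methods. Doikov and Nesterov [8] obtain $O(1/k^2)$ with a kernel whose gradient is Lipschitz, and Wu, Wang and Hu [15] obtain $o(1/k^2)$ for unconstrained multiobjective problems with Lipschitz Hessians. None of these results covers the method of [1], in which $\nabla h$ is unbounded near the boundary and the effective shift changes with the multipliers.

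We keep the iteration of [1] and prove the following.

- For strongly convex objectives, (A1) and (A3) are unnecessary and (A2) is automatic. The whole sequence converges to a Pareto minimizer, with merit rate $o(1/k)$ (Theorem 3.1). No larger power of $k$ works for all Bregman functions (Example 5.1).
- For convex objectives and admissible shifts, (A2) alone gives weak Pareto optimality of limit points and the rate $O(\log k/k)$. Two square summability conditions then give convergence of the whole sequence and the rate $O(1/k)$. We also treat unbounded level sets (Theorem 4.1). The conditions cover shifts of bounded variation that are common to all objectives, and they allow arbitrary further oscillations of size $(\log k)^{-p}$ with $p>1/2$.
- Neither condition can be relaxed for general Bregman functions. Moreover, the method can fail to converge for two linear objectives with two different constant shifts, a choice permitted in [1] (Theorem 5.1).

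We use the three point identity of [4] and a quasi-Fejér argument with respect to the points that dominate all iterates, as in [11]. Weighted sums of squared steps go back at least to Güler [12]. Here such a sum absorbs errors that are not known beforehand to be summable. The idea of producing divergence from a linear objective and an oscillating kernel is due to Bolte and Pauwels [3]. Our kernels satisfy all the axioms of a Bregman function, so a further mechanism is needed: small changes of the shift turn the oscillation into a drift.

## 2. Preliminaries, Bregman Functions, and the Algorithm

Let $S\subset\mathbb R^n$ be nonempty, open and convex, and put $\Lambda_m=\{1,\dots,m\}$. We consider
$$\min_{x\in\bar S}F(x)=(f_1(x),\dots,f_m(x)),\tag{MOP}$$
where each $f_j:\mathbb R^n\to\mathbb R$ is convex and $C^2$. Vector inequalities are componentwise. A point $x\in\bar S$ is a weak Pareto minimizer if no $z\in\bar S$ has $F(z)<F(x)$. It is a Pareto minimizer if no $z\in\bar S$ has $F(z)\le F(x)$ and $F(z)\ne F(x)$. We measure progress by the merit function [14]
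$$U(x)=\sup_{z\in\bar S}\min_{j\in\Lambda_m}\big(f_j(x)-f_j(z)\big).$$
It is nonnegative on $\bar S$ and vanishes exactly at the weak Pareto minimizers. For $m=1$ it is the optimality gap.

Write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. For convex $g$, the three point identity gives
$$D_g(z,y)-D_g(z,x)=\langle\nabla g(x)-\nabla g(y),z-y\rangle-D_g(y,x)\le\langle\nabla g(x)-\nabla g(y),z-y\rangle.\tag{2.1}$$
As in [1], a Bregman function with zone $S$ is a function $h:\bar S\to\mathbb R$ such that:

- i) $h$ is $C^1$ on $S$;
- ii) $h$ is continuous and strictly convex on $\bar S$;
- iii) $D_h$ has bounded sublevel sets in each argument;
- iv) $D_h(y,y^k)\to0$ whenever $S\ni y^k\to y$;
- v) if $S\ni y^k\to y$, $\{x^k\}\subset S$ is bounded and $D_h(x^k,y^k)\to0$, then $x^k\to y$.

Throughout, $h$ is also *boundary coercive*: $\langle\nabla h(y^k),x-y^k\rangle\to-\infty$ whenever $x\in S$ and $y^k\in S$ tends to a boundary point.

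At an iterate $x^k$, let $\nu_j^k=\lambda_{\min}(\nabla^2f_j(x^k))$. We always use *admissible* shifts $\mu_j^k$, meaning that, for some constants $\sigma>0$ and $\bar\mu$,
$$0\le\mu_j^k\le\bar\mu,\qquad \nu_j^k+\mu_j^k\ge\sigma.$$
This includes the three rules of [1]:

- **R0):** $\mu_j^k=0$, for strongly convex objectives;
- **R1):** $\mu_j^k=\mu_j\ge\sigma$;
- **R2):** $\mu_j^k=(\sigma-\nu_j^k)_+$, where $a_+=\max\{a,0\}$.

Put $q_j^k(d)=\langle\nabla f_j(x^k),d\rangle+\frac12\langle d,(\nabla^2f_j(x^k)+\mu_j^kI)d\rangle$.

**Algorithm 1** (the method of [1], with zero tolerance).

- **Step 1:** Take $x^0\in S$ and $r,\beta\in(0,1)$. Set $k=0$.
- **Step 2:** Let $d^k$ minimize $\max_jq_j^k(d)+\frac12D_h(x^k+d,x^k)$ subject to $x^k+d\in\bar S$. Set $t^k=\max_jq_j^k(d^k)$.
- **Step 3:** Stop if $d^k=0$.
- **Step 4:** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with
$$f_j(x^k+\alpha d^k)\le f_j(x^k)+\beta\alpha t^k\quad\text{for all }j\in\Lambda_m.\tag{2.2}$$
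- **Step 5:** Set $x^{k+1}=x^k+\alpha_kd^k$, increase $k$, and return to Step 2.

The next lemma is essentially contained in [1].

**Lemma 2.1.** *Let $x^k\in S$. Then $d^k$ exists and is unique, $x^k+d^k\in S$, and $t^k\le-\frac\sigma2\|d^k\|^2$. A vector $d$ with $x^k+d\in S$ equals $d^k$ if and only if*
$$\tfrac12\big(\nabla h(x^k+d)-\nabla h(x^k)\big)+\sum_j\lambda_j\big(\nabla f_j(x^k)+\nabla^2f_j(x^k)d+\mu_j^kd\big)=0\tag{2.3}$$
*for some $\lambda$ in the unit simplex supported on the indices that maximize $q_j^k(d)$.*

*Proof.* The objective in Step 2 is continuous, $\sigma$-strongly convex and zero at $d=0$. So it has a unique minimizer, with value at most $-\frac\sigma2\|d^k\|^2$. This value is at least $t^k$.

Suppose that $y=x^k+d^k$ is a boundary point. By boundary coercivity, the derivative of $s\mapsto h(y+s(x^k-y))$ tends to $-\infty$ as $s\downarrow0$. The other terms of the objective are locally Lipschitz, which contradicts minimality. Finally, (2.3) is the optimality condition at an interior point. □

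If the algorithm stops, (2.3) shows that $x^k$ minimizes a convex combination of the objectives, so it is a weak Pareto minimizer. We therefore consider only infinite runs. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Unit Steps, Limit Points, and Strong Convexity

Define
$$M=\{x\in\bar S:F(x)\le F(x^0)\},\qquad T=\{z\in\bar S:F(z)\le F(x^k)\text{ for all }k\},$$
$$\Delta_k(z)=\min_j\big(f_j(x^k)-f_j(z)\big),\qquad b=\beta\sigma/2.$$
By (2.2), each objective decreases by at least $b\alpha_k\|d^k\|^2$ in step $k$. Hence the iterates lie in $M\cap S$, their limit points lie in $T$, and $\Delta_k(z)$ decreases with $k$. Let
$$\omega(t)=\max_j\sup\{\|\nabla^2f_j(x)-\nabla^2f_j(y)\|:x\in M,\ y\in\bar S,\ \|x-y\|\le t\}.$$

**Basic Assumption.**

- **B1):** $\omega(t)\to0$ as $t\downarrow0$.

This holds whenever $M$ is bounded. It also holds for any $M$ if the Hessians are uniformly continuous on $\bar S$.

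**Lemma 3.1.** *Assume B1. There is $\delta>0$ such that (2.2) holds whenever $0<\alpha\le1$ and $\alpha\|d^k\|\le\delta$. If $T\neq\emptyset$, then $\sum\|d^k\|^2<\infty$, and there is $k_0\ge1$ such that, for all $k\ge k_0$,*
$$\alpha_k=1,\qquad\omega(3\|d^k\|)\le1,\qquad\Delta_k(z)\ge b\sum_{l\ge k}\|d^l\|^2\quad(z\in T).\tag{3.1}$$

*Proof.* Choose $\delta$ with $\omega(\delta)\le(1-\beta)\sigma$. The Hessians are positive semidefinite and the shifts are nonnegative. So Taylor's formula and Lemma 2.1 give
$$f_j(x^k+\alpha d^k)-f_j(x^k)\le\alpha t^k+\tfrac{\alpha^2}2\omega(\delta)\|d^k\|^2\le\beta\alpha t^k.$$
If $\alpha_k<1$, the trial value $\alpha_k/r$ was rejected, so $\alpha_k\|d^k\|>r\delta$. Every objective then decreases by at least $b(r\delta)^2$. When $T\ne\emptyset$, this happens only finitely often. Summing the decreases over the remaining steps proves the other claims. □

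Call $\{\gamma_k\}$ a *reference sequence* if $\gamma:=\inf_k\gamma_k>0$ and $\sum|\gamma_{k+1}-\gamma_k|<\infty$. Given one, put
$$V_k(z)=\tfrac12D_h(z,x^k)+\tfrac{\gamma_k}2\|z-x^k\|^2,\qquad\ell_k=\ell_k(z)=\|z-x^{k+1}\|.$$

**Lemma 3.2.** *Assume B1 and $T\ne\emptyset$. For $z\in M$ and $k\ge k_0$,*
$$\begin{aligned}V_{k+1}(z)+\Delta_{k+1}(z)\le{}&V_k(z)+\tfrac12|\gamma_{k+1}-\gamma_k|\ell_k^2\\&+\max_j\Big\{\big(\omega(\|d^k\|)+|\mu_j^k-\gamma_k|\big)\|d^k\|\ell_k-D_{f_j}(z,x^{k+1})\Big\}.\end{aligned}\tag{3.2}$$

*Proof.* Write $x=x^k$, $d=d^k$, $y=x+d=x^{k+1}$, and $g=\frac12h+\frac{\gamma_k}2\|\cdot\|^2$. By (2.1) and (2.3),
$$D_g(z,y)-D_g(z,x)\le\sum_j\lambda_j\big\langle\nabla f_j(x)+\nabla^2f_j(x)d+(\mu_j^k-\gamma_k)d,\ z-y\big\rangle.$$
The left side equals $V_{k+1}(z)-V_k(z)-\frac12(\gamma_{k+1}-\gamma_k)\ell_k^2$. On the right side, use
$$\|\nabla f_j(x)+\nabla^2f_j(x)d-\nabla f_j(y)\|\le\omega(\|d\|)\|d\|$$
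and $\langle\nabla f_j(y),z-y\rangle=f_j(z)-f_j(y)-D_{f_j}(z,y)$. □

The following result removes (A3).

**Proposition 3.1.** *Under B1, every limit point of $\{x^k\}$ is a weak Pareto minimizer of (MOP).*

*Proof.* Let $x^*$ be a limit point, so that $x^*\in T$. Suppose that $F(z)<F(x^*)$ for some $z\in\bar S$. Then $z\in M$ and $\Delta_k(z)\ge c>0$ for all $k$.

Put $L_K=\sum_{k=k_0}^{K-1}\|d^k\|$. Since $\sum\|d^k\|^2<\infty$, the Cauchy–Schwarz inequality applied to tails gives $L_K=o(\sqrt K)$. Summing (3.2) with $\gamma_k\equiv1$, we get
$$c(K-k_0)\le V_{k_0}(z)+CL_K\big(\|z-x^{k_0}\|+L_K\big)=o(K),$$
which is impossible. □

**Proposition 3.2.** *Assume B1, let $e_k\ge0$, and consider the inequalities*
$$V_{k+1}(z)+\Delta_{k+1}(z)\le V_k(z)+e_k\qquad(k\ge k_0).\tag{3.3}$$

*(a) If (3.3) holds at a limit point $z=x^*$ and $\sum e_k<\infty$, then $x^k\to x^*$.*

*(b) If $M$ is bounded and (3.3) holds for all $z\in M$, then $U(x^K)=O\big((1+\sum_{k_0\le k<K}e_k)/K\big)$.*

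*(c) If, in (b), $\sum e_k<\infty$ and either $T$ is a singleton or $\bar S$ is a polyhedron, then $U(x^K)=o(1/K)$.*

*Proof.* (a) Let $z\in T$ satisfy (3.3) with summable $e_k$. Then $V_k(z)+\sum_{l\ge k}e_l$ is nonincreasing, so $V_k(z)$ has a finite limit $V_\infty(z)$. Property iv), applied along a subsequence, gives $V_\infty(x^*)=0$. Since $V_k(x^*)\ge\frac\gamma2\|x^*-x^k\|^2$, the claim follows.

(b) Outside $M$ we have $\Delta_K<0$. Hence $U(x^K)=\Delta_K(z_K)\ge0$ for some $z_K\in M$. For $K>k_1\ge k_0$, summation of (3.3) gives
$$(K-k_1)U(x^K)\le V_{k_1}(z_K)-V_K(z_K)+\sum_{k=k_1}^{K-1}e_k.\tag{3.4}$$
Take $k_1=k_0$, and note that the continuous function $V_{k_0}$ is bounded on $M$.

(c) Pass to a subsequence on which $KU(x^K)$ tends to its upper limit and $z_K\to z$. Since $F(z_K)\le F(x^K)$, we have $z\in T$. We claim that
$$\liminf_K V_K(z_K)\ge V_\infty(z).$$
If $T$ is a singleton, then $z$ is a limit point of the iterates, so $V_\infty(z)=0$ and the claim is clear.

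A polyhedron coincides near $z$ with $z$ plus its tangent cone. In that case we can therefore write $z_K=(1-s_K)z+s_Kw_K$, with $w_K\in\bar S$ bounded and $0\le s_K\to0$. Since $D_h(\cdot,x^K)-h$ is affine and $D_h\geq 0$,
$$D_h(z_K,x^K)\ge(1-s_K)D_h(z,x^K)+h(z_K)-(1-s_K)h(z)-s_Kh(w_K).$$
The right side is $D_h(z,x^K)+o(1)$, because $D_h(z,x^K)$ is bounded. The quadratic part of $V_K$ also changes by $o(1)$ when $z_K$ is replaced by $z$. This proves the claim.

Now (3.4) yields
$$\limsup_K KU(x^K)\le V_{k_1}(z)-V_\infty(z)+\sum_{k\ge k_1}e_k,$$
and we let $k_1\to\infty$. □

**Theorem 3.1.** *Let all $f_j$ be strongly convex. For any $x^0\in S$ and any admissible shifts, in particular for R0, the sequence $\{x^k\}$ converges to a Pareto minimizer of (MOP), and $U(x^k)=o(1/k)$.*

*Proof.* The set $M$ is compact, so B1 holds and there is a limit point $x^*$. Suppose that $z\in T$ and $z\ne x^*$. Then $F(z)\le F(x^*)$, and strict convexity gives $F(\frac{z+x^*}2)<F(x^*)$, contrary to Proposition 3.1. Thus $T=\{x^*\}$, and in particular $x^*$ is a Pareto minimizer.

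Let $\rho$ be a common modulus of strong convexity, and take $\gamma_k\equiv1$. The maximum in (3.2) is at most
$$C\|d^k\|\ell_k-\tfrac\rho2\ell_k^2\le\tfrac{C^2}{2\rho}\|d^k\|^2.$$
So (3.3) holds on $M$ with summable $e_k$, and Proposition 3.2 applies. □

## 4. The Convex Case

Without strong convexity, the error in (3.2) is of first order in $\|d^k\|$, while only $\|d^k\|^2$ is known to be summable. Given a reference sequence, put
$$\varepsilon_k=\max_j\big(|\mu_j^k-\gamma_k|-\nu_j^k\big)_+.$$

**Further Assumptions.**

- **B2):** $\int_0^\delta\omega(t)^2\,\frac{dt}t<\infty$ for some $\delta>0$.
- **B3):** $\sum_{k\ge1}\varepsilon_k^2/k<\infty$ for some reference sequence.

Since $\omega$ is nondecreasing, B2 implies B1. Assumption B2 holds if $\omega(t)=O(|\log t|^{-p})$ as $t\downarrow0$ for some $p>1/2$.

We first show that deviations of the shift up to the least eigenvalue can be absorbed by $D_{f_j}$. Put $\eta_k=\varepsilon_k+2\omega(3\|d^k\|)$ and $B=\sup_{j,k}|\mu_j^k-\gamma_k|$.

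**Lemma 4.1.** *Assume B1 and $T\ne\emptyset$. For $z\in M$ and $k\ge k_0$,*
$$V_{k+1}(z)+\Delta_{k+1}(z)\le V_k(z)+\eta_k\|d^k\|\ell_k+2B\|d^k\|^2+\tfrac12|\gamma_{k+1}-\gamma_k|\ell_k^2.\tag{4.1}$$

*Proof.* Fix $j$, and write $d=d^k$, $y=x^{k+1}$ and $\nu=\min\{\nu_j^k,|\mu_j^k-\gamma_k|\}$. Then $\nu\le B$ and $|\mu_j^k-\gamma_k|\le\nu+\varepsilon_k$. By (3.2), it suffices to prove
$$\nu\|d\|\ell_k\le D_{f_j}(z,y)+\omega(3\|d\|)\|d\|\ell_k+2B\|d\|^2.$$
This is clear if $\ell_k\le2\|d\|$. Otherwise, let $y'$ be the point of $[y,z]$ at distance $2\|d\|$ from $y$. The segment $[y,y']$ lies within $3\|d\|$ of $x^k$, so $\nabla^2f_j\succeq(\nu-\omega(3\|d\|))I$ on it. As $D_{f_j}(\cdot,y)$ is convex and vanishes at $y$,
$$D_{f_j}(z,y)\ge\frac{\ell_k}{2\|d\|}D_{f_j}(y',y)\ge\big(\nu-\omega(3\|d\|)\big)\|d\|\ell_k.\qquad\square$$

**Theorem 4.1.** *Let the objectives be convex, and let $\{x^k\}$ be generated by Algorithm 1 with admissible shifts.*

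*(a) If $M$ is bounded, then all limit points are weak Pareto minimizers and $U(x^k)=O(\log k/k)$.*

*(b) Assume B2 and B3, with $M$ possibly unbounded. If $T\ne\emptyset$, then $\{x^k\}$ converges to a weak Pareto minimizer. If $T=\emptyset$, then $\|x^k\|\to\infty$.*

*(c) If B2 and B3 hold and $M$ is bounded, then $\{x^k\}$ converges and $U(x^k)=O(1/k)$. If moreover $\bar S$ is a polyhedron, then $U(x^k)=o(1/k)$.*

*Proof.* If $T=\emptyset$, there is no limit point, so $\|x^k\|\to\infty$ and $M$ is unbounded. We may thus fix $z\in T$. Assumption B1 holds in all three parts.

For $K>k_1\ge k_0$, (3.1) gives
$$\sum_{k=k_1}^{K-1}\Delta_{k+1}(z)\ge b\sum_{k=k_1}^{K-1}(k-k_1)\|d^k\|^2.$$
We also have
$$\eta_k\|d^k\|\ell_k\le\frac b2k\|d^k\|^2+\frac{\eta_k^2}{2bk}\ell_k^2.$$
Summing (4.1), we therefore obtain
$$V_K(z)+\frac b2\sum_{k=k_1}^{K-1}k\|d^k\|^2\le C_1+\sum_{k=k_1}^{K-1}\pi_k\ell_k^2,\tag{4.2}$$
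where
$$\pi_k=\frac{\eta_k^2}{2bk}+\frac{|\gamma_{k+1}-\gamma_k|}2,\qquad C_1=V_{k_1}(z)+(2B+bk_1)\sum_{k\ge k_1}\|d^k\|^2.$$
Moreover, at any point of $M$ for which $\ell_k\le R$ for all $k$, (4.1) gives (3.3) with
$$e_k=R\eta_k\|d^k\|+2B\|d^k\|^2+\tfrac12R^2|\gamma_{k+1}-\gamma_k|.\tag{4.3}$$

(a) Take $\gamma_k\equiv1$, $k_1=k_0$ and $R=\operatorname{diam}M$. The numbers $\eta_k$, $k\ge k_0$, are bounded, so (4.2) gives $\sum_{k<K}k\|d^k\|^2=O(\log K)$. By the Cauchy–Schwarz inequality, $\sum_{k<K}\|d^k\|=O(\log K)$. Hence $\sum_{k_0\le k<K}e_k=O(\log K)$, and Propositions 3.1 and 3.2(b) apply.

(b) For large $k$, distinguishing whether or not $\|d^k\|\le k^{-1/2}$ gives
$$\frac{\omega(3\|d^k\|)^2}k\le\frac{\omega(3k^{-1/2})^2}k+\|d^k\|^2.$$
The first term on the right is summable by B2 and the integral test, and the second by Lemma 3.1. Together with B3, this shows that $\sum_{k\ge k_0}\eta_k^2/k<\infty$.

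Choose $k_1$ with $\sum_{k\ge k_1}\pi_k\le\gamma/4$, and let $R_K=\max_{k_1\le k<K}\ell_k$. Applying (4.2) at each index up to $K$ gives
$$\tfrac\gamma2R_K^2\le C_1+\tfrac\gamma4R_K^2.$$
Thus $\{x^k\}$ is bounded, and (4.2) now gives $\sum k\|d^k\|^2<\infty$. By the Cauchy–Schwarz inequality, $\sum_{k\ge k_0}\eta_k\|d^k\|<\infty$. So the errors (4.3) are summable for every $R$. Apply Propositions 3.2(a) and 3.1 at a limit point.

(c) Use (b) and Proposition 3.2(b), (c), with $R=\operatorname{diam}M$ in (4.3). □

**Corollary 4.1.** *Let $M$ be bounded and the Hessians locally Hölder continuous. Use rule R2, or rule R1 with $\mu_1=\dots=\mu_m$. Then $\{x^k\}$ converges to a weak Pareto minimizer and $U(x^k)=O(1/k)$. On an orthant, a box or any other polyhedron, $U(x^k)=o(1/k)$.*

*Proof.* Assumption B2 holds. Also $\varepsilon_k=0$, with $\gamma_k\equiv\sigma$ under R2 and $\gamma_k\equiv\mu_1$ under R1. □

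## 5. Examples and Counterexamples

Call $\varphi$ an *interval kernel* on an open interval $I$ if it is $C^\infty$ on $I$ and continuous on $\bar I$, $\inf\varphi''>0$, and $|\varphi'|\to\infty$ at each finite endpoint.

**Lemma 5.1.** *(a) Let $h_0(x)=\sum_i\varphi_i(x_i)$ be a sum of interval kernels on $S=\prod_iI_i$. If $h\in C^2(S)\cap C(\bar S)$ and $c\nabla^2h_0\preceq\nabla^2h\preceq C\nabla^2h_0$, then $h$ is a boundary coercive Bregman function.*

*(b) Let $s_k>0$ be strictly decreasing and summable, and let $0<c\le w_k\le C$. There is an interval kernel $\varphi$ on $(0,\infty)$ with $\varphi'(s_k)-\varphi'(s_{k+1})=w_k$ for all $k$.*

*Proof.* (a) Strong convexity gives ii), iii) and v). At a finite endpoint $a$ we have $(y-a)\varphi_i'(y)\to0$, since $\varphi_i'$ is monotone and integrable near $a$. Thus $h_0$ satisfies iv). Also $D_{h_0}(x,y^k)\to\infty$ when $x\in S$ and $y^k$ tends to a boundary point. Both properties pass to $h$, because $cD_{h_0}\le D_h\le CD_{h_0}$. As $h$ is continuous on $\bar S$, the second property is boundary coercivity.

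(b) The slopes $w_k/(s_k-s_{k+1})$ are bounded away from zero. So the prescribed differences can be interpolated by a smooth function $\varphi'$ on $(0,\infty)$ with $\inf\varphi''>0$. Then $\varphi'(0+)=-\infty$, and $|\varphi'|\le C(k+1)$ on $[s_{k+1},s_k]$. Since $\sum(k+1)(s_k-s_{k+1})<\infty$, a primitive of $\varphi'$ extends continuously to $0$. □

**Example 5.1.** Let $m=1$, $S=(0,\infty)$, $f(x)=x+x^2/2$ and $h(x)=x^2-x^p$ with $0<p<1$. Use rule R0. The quadratic model is exact, so all steps are unit steps, and (2.3) reads
$$h'(x^{k+1})-h'(x^k)=-2(1+x^{k+1}).$$
By Theorem 3.1, $x^k\to0$. Hence $p(x^k)^{p-1}\sim2k$ and $U(x^k)\sim(p/2k)^{1/(1-p)}$. Since $p$ may be arbitrarily small, the exponent $1$ in Theorems 3.1 and 4.1 cannot be increased.

We now show that B2 and B3 are sharp. An example with one objective gives one for every $m$, by repeating the objective and its shift.

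**Theorem 5.1.** *In each of the following settings there are convex $C^2$ objectives, a product $S$ of open intervals, a boundary coercive Bregman function $h\in C^\infty(S)$, and a run of Algorithm 1 such that $M$ is bounded and $\{x^k\}$ does not converge.*

*(a) A number $\mu>0$ and a nonincreasing sequence $\bar\varepsilon_k\in(0,1]$ with $\sum_{k\ge1}\bar\varepsilon_k^2/k=\infty$ are given. We have $n=2$, one linear objective, and suitable shifts $\mu_1^k\in[\mu,\mu+\bar\varepsilon_k]$.*

*(b) A number $\mu>0$ and a continuous, concave, nondecreasing function $\omega_0$ on $[0,\infty)$ with $\omega_0(0)=0$ and $\int_0^1\omega_0(t)^2dt/t=\infty$ are given. We have $n=4$, one objective with $\omega(t)\le C\omega_0(t)$ for $t\le1$, and the constant shift $\mu$.*

*(c) We have $n=3$, two linear objectives, and rule R1 with $\mu_1=1$ and $\mu_2=4$.*

*Proof of (a).* **The kernel.** Put $a_i=\bar\varepsilon_{4^i}$ for $i\ge1$. By condensation, $\sum a_i^2=\infty$. Let
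$$\rho_i=\frac{a_i}{1+a_1^2+\dots+a_i^2}+2^{-i/4}.$$
If a positive series $\sum y_i$ diverges and has partial sums $Y_i$, then $\sum y_i/Y_i=\infty$ and $\sum y_i/Y_i^2<\infty$ (the Abel–Dini theorem). Therefore
$$\sum\rho_i^2<\infty,\qquad\sum a_i\rho_i=\infty,\qquad2^i\rho_i^2\to\infty.\tag{5.1}$$

Choose smooth functions $b_1,b_2:\mathbb R\to[0,1]$ with disjoint compact supports in $(1,2)$, each equal to $1$ on some open interval. For $u\in\mathbb R$ and $v\ge0$, define
$$\varphi(v)=\frac{v^2}2+\sum_i\rho_i^2e^{-2^iv},\qquad H_0(u,v)=\frac{u^2}2+\varphi(v),$$
$$w(u,v)=\sum_i\rho_i^2\Big(b_1(2^iv)\sin\frac u{\rho_i}+b_2(2^iv)\cos\frac u{\rho_i}\Big).$$
By (5.1), $\varphi$ is an interval kernel on $(0,\infty)$, and
$$\varphi''(v)\ge e^{-2}4^i\rho_i^2\qquad(0<v\le2^{1-i}).\tag{5.2}$$
In the band $2^{-i}\le v\le2^{1-i}$, only the $i$th term of $w$ is present. There
$$|w|\le\rho_i^2,\quad|w_u|\le\rho_i,\quad|w_v|\le C2^i\rho_i^2,$$
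$$|w_{uu}|\le1,\quad|w_{uv}|\le C2^i\rho_i,\quad|w_{vv}|\le C4^i\rho_i^2.$$
Hence, for a small fixed $\kappa>0$, the function $H=H_0+\kappa w$ is continuous up to $v=0$ and satisfies
$$\tfrac12\nabla^2H_0\preceq\nabla^2H\preceq2\nabla^2H_0.$$
By Lemma 5.1, $h=2H$ is a boundary coercive Bregman function with zone $\mathbb R\times(0,\infty)$.

**Properties of every run.** Take $f(u,v)=v$, $x^0=(0,2)$, and shifts $\mu+\theta_k$ with $\theta_k\in[0,\bar\varepsilon_k]$. Write $x^k=(u_k,v_k)$. Since $f$ is linear, unit steps are accepted, and
$$\nabla H(x^{k+1})-\nabla H(x^k)+(\mu+\theta_k)d^k+(0,1)=0.\tag{5.3}$$
In particular $d^k\ne0$. Taking the inner product with $d^k$ gives
$$\mu\|d^k\|^2+\tfrac12\big(\varphi'(v_k)-\varphi'(v_{k+1})\big)(v_k-v_{k+1})\le v_k-v_{k+1}.\tag{5.4}$$
So $v_k$ decreases strictly, $d^k\to0$, and $\varphi'(v_k)-\varphi'(v_{k+1})\le2$.

Summing the second component of (5.3) gives $H_v(x^k)=-k+O(1)$. The function $\psi(v)=\sum_i2^i\rho_i^2e^{-2^iv}$ is decreasing and integrable, and $|H_v|\le C(1+\psi(v))$ for $v\le2$. Consequently
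$$\#\{k:v_k\ge v\}\le C(1+\psi(v)).$$
Integrating over $0<v\le2$ shows that $\sum v_k<\infty$, and then $v_k=O(1/k)$ by monotonicity. If $v_k$ is in the $i$th band, (5.2) gives $v_k-v_{k+1}\le Cv_k/(2^i\rho_i^2)$. Thus $v_{k+1}/v_k\to1$.

Put $P_k=(1+\mu)u_k+\kappa w_u(x^k)$. The first component of (5.3) says that
$$P_{k+1}-P_k=-\theta_k(u_{k+1}-u_k).\tag{5.5}$$
In particular,
$$\kappa|w_u(x^{k+1})-w_u(x^k)|\le(2+\mu)|u_{k+1}-u_k|.\tag{5.6}$$

Let $n_i$ be the first index with $v_{n_i}\le2^{1-i}$, and let
$$W_i=\sum_{n_i\le k<n_{i+1}}|u_{k+1}-u_k|.$$
Take $i$ large. Since $v_k=O(1/k)$, we have $n_{i+1}\le4^i$. Since $v_{k+1}/v_k\to1$, we have $w_u(x^{n_i})=0$, and there are $k',k''\in[n_i,n_{i+1})$ with $b_1(2^iv_{k'})=b_2(2^iv_{k''})=1$. By (5.6), both $\rho_i|\cos(u_{k'}/\rho_i)|$ and $\rho_i|\sin(u_{k''}/\rho_i)|$ are at most $CW_i$. As $|u_{k'}-u_{k''}|\le W_i$ and $|\cos|+|\sin|\ge1$, it follows that
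$$W_i\ge c\rho_i\quad\text{for all large }i.\tag{5.7}$$

**Choice of the shifts.** Given $x^k$ and a sign $\tau\in\{-1,1\}$, we can choose $\theta_k$ so that
$$\tau(P_{k+1}-P_k)=\bar\varepsilon_k\big(\tau(u_k-u_{k+1})\big)_+.\tag{5.8}$$
Indeed, $\tau(u_k-u_{k+1})$ depends continuously on $\theta_k$, by strong convexity of the subproblem. If it is nonnegative at $\theta_k=\bar\varepsilon_k$, choose that value. Otherwise, if it is nonpositive at $\theta_k=0$, choose $0$. In the remaining case, choose an intermediate value at which it vanishes. In each case (5.5) gives (5.8).

Use $\tau=1$ until $P_k\ge1$, then $\tau=-1$ until $P_k\le0$, and repeat. Suppose that some phase never ends. For large $i$, put
$$\Pi_i=\tau(P_{n_{i+1}}-P_{n_i}),\qquad N_i=\sum_{n_i\le k<n_{i+1}}\big(\tau(u_k-u_{k+1})\big)_+.$$
By (5.8) and $n_{i+1}\le4^i$, we have $\Pi_i\ge a_iN_i$. Also
$$W_i=2N_i+\tau(u_{n_{i+1}}-u_{n_i})=2N_i+\frac{\Pi_i}{1+\mu}.$$
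Thus $3\Pi_i\ge a_iW_i\ge ca_i\rho_i$ by (5.7). Now (5.1) gives $\tau P_{n_i}\to\infty$, so the phase does end, a contradiction.

Therefore $P_k\ge1$ and $P_k\le0$ both occur infinitely often. The sequence $P_k$ is bounded, because it is monotone in each phase and has bounded increments. Since $w_u(x^k)\to0$, the sequence $u_k$ is bounded and does not converge.

Finally, take $R>\sup|u_k|$. Add to $H$ a convex function of $u$ that vanishes on $[-R,R]$, is continuous on $[-R-1,R+1]$ and smooth inside, and has unbounded derivative at both ends. By Lemma 5.1, the resulting $h=2H$ is a boundary coercive Bregman function with zone $(-R-1,R+1)\times(0,\infty)$. Equation (5.3) is unchanged, so the run is unchanged, and $M$ is now bounded.

*Proof of (b).* We build the varying part of the shift into the Hessian. Apply (a) with $\bar\varepsilon_k=\min\{1,\omega_0((k+1)^{-21})\}$; the required divergence follows from the integral test. In coordinates $X=(u,v,s,s')$, put
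$$X^k=(u_k,v_k,s_k,s_k^2),\qquad s_k=k^{-2},\qquad\delta_k=k^{-21}\qquad(k\ge k_1),$$
where $k_1$ is large. Note that $|s_l-s_k|\ge k^{-3}$ for $l\ne k$.

Let $\chi$ be smooth, convex and nondecreasing, with $\chi(t)=0$ for $t\le-\frac14$ and $\chi(t)=t$ for $t\ge\frac14$. Define the convex functions
$$p_k(X)=\theta_k\delta_k\sqrt{\delta_k^2+\|X-X^k\|^2},$$
$$A_k(X)=\tfrac12-k^6(s'-2s_ks+s_k^2)+k^{20}p_k(X),\qquad g_k=k^{-20}\chi(A_k),$$
and let
$$f=v+s+s'+\sum_{k\ge k_1}g_k.$$

We first check the regularity of $f$. We have $\|\nabla A_k\|\le Ck^6$, so the series and its gradient converge locally uniformly. Moreover,
$$\|\nabla^ip_k(X)\|\le C\theta_k\delta_k\big(\delta_k+\|X-X^k\|\big)^{1-i}\qquad(i=1,2,3).$$
Write $\nabla^2g_k=E_k+Q_k$, where
$$E_k=\chi'(A_k)\nabla^2p_k,\qquad Q_k=k^{-20}\chi''(A_k)\nabla A_k\nabla A_k^{\top}.$$
On the support of $\chi''(A_k)$ we have $A_k\le\frac14$, whereas $A_k(X^k)\ge\frac12$. So $\|X-X^k\|\ge ck^{-6}$ there. These estimates give the following bounds:

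- $Q_k$ and its derivative are at most $Ck^{-2}$ everywhere;
- $E_k$ is at most $C\theta_k$ and its derivative at most $C\theta_k/\delta_k$ everywhere;
- $E_k$ and its derivative are at most $Ck^{-2}$ outside the open ball $\mathcal B_k$ with center $X^k$ and radius $k^{-3}/3$.

The balls $\mathcal B_k$ are disjoint and $\theta_k\to0$. So the series of Hessians converges uniformly, and $f$ is convex and $C^2$.

Let $\|X-Y\|=t\le1$. Two points outside a ball can be joined outside it by a path at most $\pi/2$ times as long as their distance. Hence all the $Q_k$, together with those $E_k$ for which $X,Y\notin\mathcal B_k$, contribute at most $Ct$ to $\|\nabla^2f(X)-\nabla^2f(Y)\|$. At most two terms remain. Since $\theta_k\le\omega_0(\delta_k)$ and $\omega_0$ is concave and nondecreasing, each contributes at most
$$C\omega_0(\delta_k)\min\{1,t/\delta_k\}\le C\omega_0(t).$$
As $t\le C\omega_0(t)$, we conclude that $\|\nabla^2f(X)-\nabla^2f(Y)\|\le C\omega_0(t)$.

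The points $X^l$ form a bounded set, so for $l\ne k$ we have $A_k(X^l)\le-\frac12+C/k<-\frac14$. Thus only $g_k$ is nonzero near $X^k$, and
$$\nabla f(X^k)=\big(0,1,1+o(1),1+o(1)\big),\qquad\nabla^2f(X^k)=\theta_kI.$$
Consider (2.3) with shift $\mu$ and $d=X^{k+1}-X^k$. Its first two components are (5.3). The last two prescribe decrements $2+o(1)$ for the derivatives of kernels in $s$ and $s'$, along the summable sequences $s_k$ and $s_k^2$. Lemma 5.1(b) supplies such kernels, and we add them to the function $h$ from (a).

By Lemma 2.1, the direction at $X^k$ is $X^{k+1}-X^k$, which tends to zero. The modulus bound above is global, so the first assertion of Lemma 3.1 shows that unit steps are accepted for all large $k$. Starting at a sufficiently late $X^k$ gives a nonconvergent run. Finally, $M$ is bounded because $f\ge v+s+s'$.

*Proof of (c).* Here the multipliers produce the varying shift. Apply (a) with $\mu=3$ and $\bar\varepsilon_k\equiv1$, and keep its notation. For large $k$, let $\xi_k>0$ be the smaller root of
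$$\xi=\tfrac34\big(\|d^k\|^2+\xi^2\big).$$
Then $\xi_k\le\|d^k\|^2$ for large $k$. By (5.4), $s_k:=\sum_{l\ge k}\xi_l\le v_k/3$, so $s_k$ is summable. Put
$$\lambda_1^k=\frac{1-\theta_k}3,\qquad\lambda_2^k=\frac{2+\theta_k}3,$$
so that $\lambda_1^k+4\lambda_2^k=3+\theta_k$. For large $k$, the numbers
$$w_k=2\big(\lambda_2^k-\lambda_1^k-(3+\theta_k)\xi_k\big)$$
lie in $[\frac13,2]$. Add to $h$ the kernel in a third variable $s>0$ given by Lemma 5.1(b), and take $f_1=v-s$ and $f_2=v+s$.

At $(x^k,s_k)$, the definition of $\xi_k$ gives $q_1^k(d^k,-\xi_k)=q_2^k(d^k,-\xi_k)$. With the multipliers $\lambda^k$, the first two components of (2.3) are (5.3), and the third holds by the choice of $w_k$. The objectives are linear, so unit steps are accepted. A tail of $\{(x^k,s_k)\}$ is therefore a nonconvergent run of Algorithm 1. The set $M$ is bounded because $f_2=v+s$ and $v,s\ge0$. □

By Theorem 4.1(a), every limit point in these examples is still a weak Pareto minimizer. The kernels were constructed for the purpose, so Theorem 5.1 establishes sharpness over the class of boundary coercive Bregman functions. We do not decide whether B2 and B3 can be dropped for a particular kernel such as the entropy, or whether the logarithm in Theorem 4.1(a) is necessary.
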